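\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=2.5cm]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\intv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\Nm}{\intv{1}{m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Rfam}{\mathfrak{R}}
\newcommand{\Vh}{\hat{V}}
\newcommand{\VJ}{\hat{V}^{\mathrm{JER}}}
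\newcommand{\VD}{\hat{V}^{\mathrm{DBNR}}}
\newcommand{\VX}{\hat{V}^{\mathrm{XSG}}}
\newcommand{\VS}{\hat{V}^{\mathrm{SC}}}
\newcommand{\dS}{d^{\mathrm{SC}}}
\newcommand{\opJ}{\mathrm{op}_{\mathrm{JER}}}
\newcommand{\opG}{\mathrm{op}_{\mathrm{GHS}}}

\title{On reaching strong coherence: exact criteria and exact computation
of confidence envelopes for the false discoveries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

A confidence envelope for the false discoveries is a closed testing procedure
exactly when it is strongly coherent \citep{PBD,TLH}. We determine what it takes
to reach this property. Ordinary interpolation reaches it, for all bounds attached
to given regions, if and only if the regions form a balanced hypergraph. Without
any structure on the $m$ hypotheses, combining $m$ bounds at a time is enough, and
$m-1$ is not. We then compute exactly the strongly coherent combination of local
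confidence bounds on a forest of depth $H$. For top-$k$ local bounds, this takes
$O(H|S|)$ operations for a selected set $S$. The resulting envelope uniformly
improves that of \citet{PBD}. It certifies up to $H$ times as many true
discoveries, and this factor is attained asymptotically in a Gaussian model.

\tableofcontents

\section{Introduction}
\subsection{Motivations}

A confidence envelope bounds the number of false discoveries in all sets of
hypotheses at once, so that the set may be chosen after seeing the data. It is
often built by bounding the false discoveries in a few regions and drawing the
logical consequences for the other sets. \citet{PBD} call an envelope
\emph{strongly coherent} when no consequence is left to draw. They prove that this
property characterizes closed testing, and that the coherence of \citet{GHS} does
not. They also combine local confidence bounds on a forest of regions into a
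computable envelope $\tilde V$. This envelope need not be strongly coherent, and
they set the strongly coherent one aside as not computable in general.
Independently, \citet{TLH} obtained the same characterization, and showed that
ordinary interpolation leads to strong coherence when the incidence matrix of the
regions is totally unimodular.

This article improves both the characterization and the envelope.
\begin{itemize}
\item Theorem~\ref{thm_balanced} replaces total unimodularity by a weaker
condition, balancedness, which is necessary as well as sufficient.
\item Theorem~\ref{thm_order} places coherence and strong coherence at the two ends
of a strict hierarchy. Strong coherence involves all $2^m$ values of an envelope at
once. We show that closed testing is characterized by using $m$ values at a time,
and not by using fewer.
\item Theorem~\ref{thm_algo}, our main result, computes the strongly coherent
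combination of local bounds on any forest. It covers all top-$k$ local bounds,
including the two used by \citet{PBD}, and all local closed testing procedures with
symmetric monotone tests. These problems are in general not totally unimodular.
\item Theorem~\ref{thm_gain} gives the sharp factor gained over $\tilde V$.
Theorem~\ref{thm_hard} shows that the computation becomes NP-hard if either
assumption of Theorem~\ref{thm_algo} is dropped.
\end{itemize}

\subsection{Model and notations}

We test $m$ null hypotheses indexed by $\Nm=\{1,\dots,m\}$. The unknown set of true
nulls is $\cH_0$, its complement is $\cH_1$, and $V(S)=|S\cap\cH_0|$. A
\emph{bound} is an integer-valued map $\Vh$ on the subsets of $\Nm$ with
$0\le\Vh(S)\le|S|$. An \emph{$\alpha$-confidence envelope} is a data-dependent
bound such that, under every distribution of the model,
\[
\mathbb P\big(\forall S\subseteq\Nm,\ V(S)\le\Vh(S)\big)\ge1-\alpha .
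\]
Local bounds and local envelopes on a set $R$ are defined in the same way, with $R$
in place of $\Nm$.

Statements that do not mention a probability concern one fixed realization of the
data. This loses nothing for counterexamples: any bound gives a valid envelope if it
is reported on an event of probability at most $\alpha$ and $S\mapsto|S|$ is
reported otherwise.

\section{Literature review}
\subsection{Bounds derived from a reference family}

A reference family is a finite family $\Rfam=((R_k,\zeta_k))_{k\in\cK}$ of regions
$R_k\subseteq\Nm$ and integers $\zeta_k\ge0$. A value $\zeta_k>|R_k|$ is read as
$|R_k|$. The sets \emph{compatible} with $\Rfam$ form the collection
\[
\cA(\Rfam)=\{A\subseteq\Nm:\ \forall k\in\cK,\ |A\cap R_k|\le\zeta_k\},
\]
which is closed under taking subsets. The bounds of \citet{BNR} and of
\citet{DBNR}, the latter in the form given by \citet{PBD}, are
\begin{equation}\label{eq_bounds}
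\VJ_\Rfam(S)=\max_{A\in\cA(\Rfam)}|A\cap S|,\qquad
\VD_\Rfam(S)=\min_{Q\subseteq\cK}\bigg(\sum_{k\in Q}\zeta_k
+\Big|S\setminus\bigcup_{k\in Q}R_k\Big|\bigg).
\end{equation}
The definitions give $\VJ_\Rfam\le\VD_\Rfam$ and
\begin{equation}\label{eq_compat}
A\in\cA(\Rfam)\iff\forall S\subseteq\Nm,\ |A\cap S|\le\VJ_\Rfam(S).
\end{equation}
Thus $\VJ_\Rfam$ is the smallest bound that is correct whenever
$\cH_0\in\cA(\Rfam)$. Computing it is NP-hard in general \citep{BNR}.

\subsection{Coherence and strong coherence}

\citet{GHS} call a bound \emph{coherent} if it is a fixed point of
\[
\opG(\Vh)(S)=\min_{U\subseteq\Nm}\big\{\Vh(U)+\Vh(S\setminus U)\big\}.
\]
By their Lemma~3, this means that $\Vh$ is nondecreasing and subadditive. Given
$\Rfam$, let $\Vh^{(0)}_\Rfam(S)$ be the minimum of $|S|$ and of the $\zeta_k$ such
that $R_k=S$. \citet{XSG} apply $\opG$ to $\Vh^{(0)}_\Rfam$ until it stops changing.
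We write $\VX_\Rfam$ for the result.

Let $\opJ(\Vh)$ be the JER bound of the family $((T,\Vh(T)))_{T\subseteq\Nm}$. The
bound $\Vh$ is \emph{strongly coherent} if $\opJ(\Vh)=\Vh$. It is a \emph{closed
testing procedure} if $\Vh(S)=\max\{|U\cap S|:\varphi_U=0\}$ for some local tests
$\varphi_U\in\{0,1\}$ with $\varphi_\varnothing=0$.

\begin{Proposition}[{\citealp[Section~3.2]{PBD}}]\label{prop_known}
A bound is a closed testing procedure if and only if it is strongly coherent, if and
only if it equals $\VJ_\Rfam$ for some reference family $\Rfam$.
\end{Proposition}

The first equivalence is also Theorem~5 of \citet{TLH}, and is part of
Proposition~4.1 of \citet{COI}.

\subsection{Discussion on the known tractable cases}

Regions have a \emph{forest structure} if any two of them are nested or disjoint. In
that case $\VD_\Rfam=\VJ_\Rfam$, and this bound is computable in polynomial time
\citep{DBNR}. \citet{Dur} computes it quickly along an increasing path of sets. The
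most general condition we know of is that of \citet[Theorem~3]{TLH}:
$\VX_\Rfam=\VJ_\Rfam$ if the incidence matrix of the regions is totally unimodular,
that is, if all its minors lie in $\{-1,0,1\}$.

\citet[Section~4]{PBD} attach to each region $R_k$ of a forest a whole local bound
$\Vh_k$, instead of a single number, and propose
\begin{equation}\label{eq_tilde}
\tilde V(S)=\min_{Q\subseteq\cK}\bigg(\sum_{k\in Q}\Vh_k(S\cap R_k)
+\Big|S\setminus\bigcup_{k\in Q}R_k\Big|\bigg).
\end{equation}
The constraints expressed by the local bounds no longer form a forest, and we will
see in Example~\ref{ex_notTU} that they need not be totally unimodular either.

\section{Exact criteria for strong coherence}
\subsection{The regions for which coherence is enough}

In this section we find all the systems of regions on which interpolation by $\opG$
loses no information. We begin by turning the inequality $\VD_\Rfam\le\VX_\Rfam$ of
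\citet{PBD} into an identity.

\begin{Lemma}\label{lem_xsg}
For every reference family $\Rfam$, we have $\VX_\Rfam=\VD_\Rfam$.
\end{Lemma}
\begin{proof}
The bound $\VD_\Rfam$ is nondecreasing. It is subadditive, as one sees by taking the
union of two minimizers in \eqref{eq_bounds}. It is therefore a fixed point of
$\opG$, and it lies below $\Vh^{(0)}_\Rfam$. Since $\opG$ preserves the order,
$\VD_\Rfam\le\VX_\Rfam$. Conversely, $\VX_\Rfam$ is nondecreasing and subadditive,
and $\VX_\Rfam(R_k)\le\zeta_k$. Hence
$\VX_\Rfam(S)\le\sum_{k\in Q}\zeta_k+|S\setminus\bigcup_{k\in Q}R_k|$ for every $Q$.
\end{proof}

\begin{Definition}[\citealp{Ber}]
A \emph{cycle} of length $\ell\ge3$ consists of distinct hypotheses
$i_1,\dots,i_\ell$ and of regions $R_{k_1},\dots,R_{k_\ell}$ such that
$R_{k_j}\cap\{i_1,\dots,i_\ell\}=\{i_j,i_{j+1}\}$ for all $j$, where
$i_{\ell+1}=i_1$. The regions are \emph{balanced} if there is no cycle of odd length.
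\end{Definition}

Equivalently, the incidence matrix is balanced: it has no square submatrix of odd
order with exactly two ones in each row and each column. This can be checked in
polynomial time \citep{CCR}. The matrix of an odd cycle has determinant $\pm2$, so
total unimodularity implies balancedness. We use the following classical theorem.

\begin{Proposition}[\citealp{Ber,FHO}]\label{prop_fho}
Let $M$ be a balanced $0/1$ matrix with no zero row, and let $w$ be a vector of
nonnegative integers. Then both linear programs in
\[
\min\{w^\top y:\ y\ge0,\ My\ge\mathbf 1\}
=\max\{\mathbf 1^\top x:\ x\ge0,\ M^\top x\le w\}
\]
have integer optimal solutions.
\end{Proposition}

\begin{Theorem}\label{thm_balanced}
For regions $(R_k)_{k\in\cK}$, the following are equivalent.
\begin{enumerate}
\item[(a)] The regions are balanced.
\item[(b)] For every choice of $(\zeta_k)_{k\in\cK}$, we have $\VD_\Rfam=\VJ_\Rfam$.
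\item[(c)] For every choice of $(\zeta_k)_{k\in\cK}$, the bound $\VX_\Rfam$ is a
closed testing procedure.
\end{enumerate}
In that case, the three bounds are computable in polynomial time, as the value of
\begin{equation}\label{eq_lp}
\max\Big\{\sum_{i\in S}x_i:\ x\in[0,1]^S,\ \forall k\in\cK,\
\sum_{i\in S\cap R_k}x_i\le\zeta_k\Big\}.
\end{equation}
\end{Theorem}

\begin{proof}
Assume (a) and fix $S\ne\varnothing$. Let $M$ have one row for each $i\in S$. Its
columns are the indicators of the sets $S\cap R_k$, with weights $\zeta_k$, and of
the singletons of $S$, with weight $1$. A column with a single one cannot belong to
a forbidden submatrix, so $M$ is balanced. The maximization in
Proposition~\ref{prop_fho} is \eqref{eq_lp}. Its integer points are the indicators
of the compatible subsets of $S$, so its value is $\VJ_\Rfam(S)$. In the
minimization, an optimal integer $y$ can be truncated to a $0/1$ vector. Such a
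vector selects some $Q\subseteq\cK$ and covers the rest of $S$ by singletons, so the
value is $\VD_\Rfam(S)$. This gives (b) and, with Lemma~\ref{lem_xsg}, the last
assertion.

Assume that (a) fails, and let $S=\{i_1,\dots,i_\ell\}$ come from an odd cycle. Set
$\zeta_k=1$ for the regions of the cycle and $\zeta_k=|R_k|$ for the others. A
compatible set contains no two consecutive points of the cycle, so
$\VJ_\Rfam(S)\le(\ell-1)/2$. Every region contains at most $2\zeta_k$ points of $S$,
so $\VD_\Rfam(S)\ge\ell/2$. Hence (b) fails.

By Lemma~\ref{lem_xsg} and Proposition~\ref{prop_known}, (b) implies (c), and (c)
implies that $\VD_\Rfam$ is strongly coherent. In the latter case, the inequalities
$\VD_\Rfam(R_k)\le\zeta_k$ give $\VD_\Rfam=\opJ(\VD_\Rfam)\le\VJ_\Rfam$, whence (b).
\end{proof}

\subsection{Coherence of order \texorpdfstring{$r$}{r}}

\citet{TLH} attribute the failure of $\opG$ to the fact that it combines only two
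bounds at a time. We now find how many must be combined. For a bound $\Vh$ and a
collection $\cB$ of subsets of $\Nm$, write $\Vh_\cB$ for the JER bound of the
family $((T,\Vh(T)))_{T\in\cB}$.

\begin{Definition}
A bound $\Vh$ is \emph{$r$-coherent} if $\Vh\le\Vh_\cB$ whenever $|\cB|\le r$.
\end{Definition}

An $r$-coherent bound cannot be improved by any logical deduction that uses at most
$r$ of its values, and hence not by any sequence of such deductions.

\begin{Theorem}\label{thm_order}
Let $m\ge2$ and $r\ge2$.
\begin{enumerate}
\item[(i)] A bound is $2$-coherent if and only if it is coherent.
\item[(ii)] If $\Vh$ is $r$-coherent, then $\Vh(S)=\opJ(\Vh)(S)$ for every $S$ such
that $\opJ(\Vh)(S)\le r-2$ or $\opJ(\Vh)(S)\ge|S|-1$.
\item[(iii)] A bound is a closed testing procedure if and only if it is
$m$-coherent.
\item[(iv)] If $r<m$, some $r$-coherent bound is not $(r+1)$-coherent.
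\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Taking $\cB=\{U,S\setminus U\}$ shows that a $2$-coherent bound is coherent.
Conversely, let $\Vh$ be coherent and $|\cB|\le2$. Then $\cB$ has no cycle, so by
Theorem~\ref{thm_balanced} we have
$\Vh_\cB(S)=\sum_{T\in Q}\Vh(T)+|S\setminus\bigcup_{T\in Q}T|$ for some
$Q\subseteq\cB$. This is at least $\Vh(S)$ by monotonicity and subadditivity.

(ii) Let $W=\opJ(\Vh)$ and $v=W(S)$. Since $W\le\Vh$, it suffices to prove
$\Vh(S)\le v$, which we do by induction on $|S|$. The case $v=|S|$ is trivial. If
$v=|S|-1$, then $S$ is not compatible, so $|S\cap T|>\Vh(T)$ for some $T$. Hence
$\Vh(S)\le\Vh_{\{T\}}(S)\le|S|-1$.

In the remaining case, $v+2\le\min(r,|S|)$. Choose $I\subseteq S$ with $|I|=v+2$ and
let $\cB=\{S\setminus\{i\}:i\in I\}$. For $T\in\cB$ we have $W(T)\le v\le r-2$, so
$\Vh(T)\le v$ by induction. Any $v+1$ points of $S$ miss some $i\in I$, and so lie
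in a member of $\cB$. Therefore $\Vh(S)\le\Vh_\cB(S)\le v$.

(iii) For $r=m$, every $S$ satisfies one of the two conditions of (ii). An
$m$-coherent bound is thus strongly coherent. The converse holds because
$\opJ(\Vh)\le\Vh_\cB$ for all $\cB$. Proposition~\ref{prop_known} concludes.

(iv) Fix $U$ with $|U|=r+1$, and call a set \emph{large} if it contains at least $r$
points of $U$. Let $\Vh(S)=|S|-1$ if $S$ is large and $\Vh(S)=|S|$ otherwise. Take
$\cB$ with $|\cB|\le r$. If $S$ is not large, it contains no large set. It then
satisfies all the constraints, and $\Vh_\cB(S)=|S|$. Next, choose $u\in U$ such that
$U\setminus\{u\}$ is none of the at most $r$ traces $T\cap U$, $T\in\cB$. Every
large member of $\cB$ contains $u$, so $\Nm\setminus\{u\}$ satisfies the constraints
of $\cB$, and $\Vh_\cB(S)\ge|S|-1$ for all $S$. Thus $\Vh$ is $r$-coherent. But for
$\cB=\{U\setminus\{u\}:u\in U\}$ we have $\Vh_\cB(U)=r-1<\Vh(U)$.
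\end{proof}

For $r=2$ and $m=3$, the bound in (iv) is that of Example~3.1 of \citet{TLH}.

\section{Local confidence bounds: a uniform improvement of
\texorpdfstring{\citet{PBD}}{P\'erier et al. (2026)}}

\subsection{Computing the strongly coherent envelope}

In this section the regions $R_k$ are nonempty and distinct, and each carries a
local bound $\Vh_k$. Except in Section~\ref{sec_hard}, they form a forest. The
\emph{depth} of a region is the number of regions containing it, itself included,
and $H$ is the largest depth. The \emph{children} of $R_k$ are the maximal regions
strictly contained in it. Define
\begin{align}
\cA_k&=\{A\subseteq R_k:\ \forall T\subseteq R_k,\ |A\cap T|\le\Vh_k(T)\},\notag\\
\VS(S)&=\max\{|A|:\ A\subseteq S,\ \forall k\in\cK,\ A\cap R_k\in\cA_k\}.
\label{eq_sc}
\end{align}
Then $\VS$ is the JER bound of all the pairs $(T,\Vh_k(T))$. It is strongly
coherent, it is the best bound implied by the local bounds, and $\VS\le\tilde V$. By
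\eqref{eq_compat}, it is correct exactly when all the local bounds are. So it is an
$\alpha$-confidence envelope if each $\Vh_k$ is a local $\alpha_k$-confidence
envelope and $\sum_k\alpha_k\le\alpha$.

When $\Vh_k=\VJ_{\Rfam_k}$ for local reference families $\Rfam_k$, \eqref{eq_compat}
shows that $\VS=\VJ_{\tilde\Rfam}$, where $\tilde\Rfam$ pools the $\Rfam_k$. This is
the envelope set aside by \citet[Section~4.1]{PBD}.

Local bounds are usually driven by one common ranking of the hypotheses. We relabel
the hypotheses so that their $p$-values satisfy $p_1\le\dots\le p_m$, breaking ties
arbitrarily.

\begin{Definition}
The local bound $\Vh_k$ is \emph{shifted} if
$(A\setminus\{i\})\cup\{j\}\in\cA_k$ whenever $A\in\cA_k$, $i\in A$,
$j\in R_k\setminus A$ and $j>i$. It is a \emph{top-$k$ bound} if it is the JER bound
of a family $\Rfam_k$ whose regions all have the form $R_k\cap\intv1i$.
\end{Definition}

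The first term is borrowed from the combinatorics of simplicial complexes. The
second class contains all bounds built on level sets $\{j\in R_k:p_j\le t\}$, however
they are calibrated. In particular it contains the adaptive DKW and Bretagnolle
bounds of \citet{PBDDR}, which are the ones used by \citet{PBD}.

For a top-$k$ bound and $i\in R_k$, let $c_k(i)$ be the smallest $\zeta$ such that
$(R,\zeta)\in\Rfam_k$ and $i\in R$, with $c_k(i)=m$ if there is none. There are at
most $Hm$ such numbers, and they are computed once for all sets $S$.

\begin{Lemma}\label{lem_local}
Let $A\subseteq R_k$.
\begin{enumerate}
\item[(i)] If $\Vh_k$ is coherent, then $A\in\cA_k$ if and only if $\Vh_k(A)=|A|$.
\item[(ii)] If $\Vh_k$ is a top-$k$ bound, then $A\in\cA_k$ if and only if
$|A\cap\intv1i|\le c_k(i)$ for all $i\in R_k$, and it is enough to check this for
$i\in A$. Such a bound is shifted.
\item[(iii)] Let $\Vh_k$ be a closed testing procedure on $R_k$ in which $\varphi_U$
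is a nonincreasing symmetric function of $(p_i)_{i\in U}$, this function depending
only on $|U|$. Then $\Vh_k$ is shifted.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) If $A\in\cA_k$, take $T=A$. Conversely,
$|A|=\Vh_k(A)\le\Vh_k(T)+|A\setminus T|$ gives $|A\cap T|\le\Vh_k(T)$.

(ii) By \eqref{eq_compat}, $A\in\cA_k$ means that $|A\cap R|\le\zeta$ for all
$(R,\zeta)\in\Rfam_k$. For $i\in R$ we have $A\cap\intv1i\subseteq A\cap R$, with
equality when $i=\max(A\cap R)$. This proves the criterion. Replacing an element by
a larger one increases none of the counts $|A\cap\intv1i|$.

(iii) By (i), $A\in\cA_k$ means that $A\subseteq U$ for some $U\subseteq R_k$ with
$\varphi_U=0$. Let $A'=(A\setminus\{i\})\cup\{j\}$ with $j>i$. If $j\in U$, then
$A'\subseteq U$. Otherwise $A'\subseteq U'=(U\setminus\{i\})\cup\{j\}$, and
$\varphi_{U'}\le\varphi_U=0$.
\end{proof}

Item (iii) covers the Simes, Fisher and higher criticism tests, among others. For
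such tests, $A\in\cA_k$ is decided by at most $|R_k|+1$ local tests, by completing
$A$ with the largest remaining $p$-values. This is the usual shortcut for a single
region \citep{GS,Dob}.

Fix $S\subseteq\Nm$. Going from the smallest regions to the largest, define
\begin{equation}\label{eq_rec}
\begin{aligned}
L_k&=\Big((S\cap R_k)\setminus\bigcup_{\ell\text{ child of }k}R_\ell\Big)\ \cup
\bigcup_{\ell\text{ child of }k}G_\ell,\\
G_k&=\text{the longest final segment of $L_k$ that belongs to $\cA_k$}.
\end{aligned}
\end{equation}
A final segment of $L_k$ is the set of its $n$ largest elements, for some $n\ge0$.
In words, each region receives what its children have kept, and removes the smallest
$p$-values until its own constraints hold.

\begin{algorithm}[ht]
\caption{Computation of $\VS(S)$ for top-$k$ local bounds}\label{algo}
$v\gets0$, and $b_k\gets+\infty$ for every region $R_k$ that meets $S$\;
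\For{$i\in S$, in decreasing order}{
  \For{each region $R_k\ni i$, from the smallest to the largest}{
    $b_k\gets\min(b_k,c_k(i))$\;
    \lIf{$b_k=0$}{discard $i$ and leave the inner loop}
    $b_k\gets b_k-1$\;
  }
  \lIf{$i$ was not discarded}{$v\gets v+1$}
}
\Return{$v$}
\end{algorithm}

\begin{Theorem}\label{thm_algo}
Assume that the regions form a forest and that the local bounds are shifted.
\begin{enumerate}
\item[(i)] For every $S\subseteq\Nm$,
\begin{equation}\label{eq_formula}
\VS(S)=\Big|S\setminus\bigcup_{k\in\cK}R_k\Big|+\sum_{k\text{ of depth }1}|G_k| .
\end{equation}
If the local bounds are coherent, this requires at most $\lceil\log_2(|S|+1)\rceil$
evaluations of each of them.
\item[(ii)] For top-$k$ local bounds, Algorithm~\ref{algo} returns $\VS(S)$. Once
$S$ is sorted and the $c_k$ are tabulated, it takes $O(H|S|)$ operations.
\item[(iii)] For top-$k$ local bounds with the $c_k$ tabulated, and any path
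$S_1\subset\dots\subset S_m$ with $|S_t|=t$, the whole curve $(\VS(S_t))_{t\le m}$
can be computed in $O(H^2m\log m)$ operations.
\end{enumerate}
\end{Theorem}

We prove (i) and (ii) here, and (iii) in Appendix~\ref{app_path}. The point is that
one subset of $S\cap R_k$ is best both for its size and for all the constraints
higher in the forest. The order that expresses this goes back to \citet{Gal}.

\begin{proof}[Proof of (i) and (ii)]
Write $A\preceq B$ if $|A\cap\intv im|\le|B\cap\intv im|$ for all $i$. Equivalently,
$|A|\le|B|$ and, for each $j\le|A|$, the $j$-th largest element of $A$ is at most
the $j$-th largest element of $B$. We first show that
\begin{equation}\label{eq_shift}
A\in\cA_k,\quad B\subseteq R_k,\quad|A|=|B|,\quad A\preceq B
\quad\Longrightarrow\quad B\in\cA_k .
\end{equation}
List the elements as $a_1>\dots>a_n$ and $b_1>\dots>b_n$, and replace $a_j$ by $b_j$
for $j=1,\dots,n$ in turn. Before step $j$, the current set is
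$\{b_1,\dots,b_{j-1},a_j,\dots,a_n\}$. Either $b_j=a_j$, or $b_j$ is larger than
$a_j$ and lies outside this set. As $\Vh_k$ is shifted, each step stays in $\cA_k$.

Let $\cF_k$ be the collection of sets $A\subseteq S\cap R_k$ such that
$A\cap R_\ell\in\cA_\ell$ for every region $R_\ell\subseteq R_k$. We claim that
\begin{equation}\label{eq_claim}
G_k\in\cF_k\qquad\text{and}\qquad A\preceq G_k\ \text{ for all }A\in\cF_k .
\end{equation}
We argue by induction, and assume the claim for the children of $k$, if there are
any. By construction $G_k\in\cA_k$. For each child $\ell$, the set $G_k\cap R_\ell$
is contained in $G_\ell$, so it belongs to $\cF_\ell$. Every region strictly
contained in $R_k$ lies in a child. Hence $G_k\in\cF_k$.

Now let $A\in\cF_k$. For each child $\ell$ we have $A\cap R_\ell\in\cF_\ell$, and so
$A\cap R_\ell\preceq G_\ell$. The elements of $A$ that lie in no child belong to
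$L_k$. The children are disjoint, so adding the counts gives $A\preceq L_k$. Let $B$
be the final segment of $L_k$ of size $|A|$. Then $A\preceq B$, and $B\in\cA_k$ by
\eqref{eq_shift}. The maximality of $G_k$ gives $B\subseteq G_k$, and so
$A\preceq G_k$. This proves \eqref{eq_claim}.

In particular $|G_k|=\max_{A\in\cF_k}|A|$. The maximization \eqref{eq_sc} splits
over the disjoint regions of depth $1$, and the points outside them are
unconstrained. This gives \eqref{eq_formula}. Since $\cA_k$ is closed under taking
subsets, $G_k$ is found by bisection among at most $|S|+1$ final segments. By
Lemma~\ref{lem_local}(i), each test is one evaluation of $\Vh_k$.

For (ii), we show by induction that the hypotheses that reach region $k$ in the
inner loop form $L_k$, and that those that pass it form $G_k$. The first statement
follows from the second one for the children. Let $i_1>i_2>\cdots$ be the elements
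of $L_k$, and suppose that $i_1,\dots,i_{j-1}$ have passed. The value of $b_k$ tested
for $i_j$ is then
\[
\min_{s\le j}\big(c_k(i_s)-(j-s)\big).
\]
It is positive if and only if $j-s+1\le c_k(i_s)$ for all $s\le j$. By
Lemma~\ref{lem_local}(ii), this means that $\{i_1,\dots,i_j\}\in\cA_k$. The counter
is never negative, and it stays at $0$ once it gets there. So exactly the elements
of $G_k$ pass, and the output is \eqref{eq_formula}. Each $i\in S$ visits at most
$H$ regions.
\end{proof}

The next result links top-$k$ bounds to Theorem~\ref{thm_balanced}.

\begin{Proposition}\label{prop_nocycle}
For top-$k$ local bounds on a forest, the regions of the pooled family $\tilde\Rfam$
contain no cycle. Consequently $\VS=\VD_{\tilde\Rfam}=\VX_{\tilde\Rfam}$.
\end{Proposition}
\begin{proof}
Suppose that there is a cycle, numbered so that $i_1$ is its largest point. Its two
regions through $i_1$ are $R_k\cap\intv1j$ and $R_{k'}\cap\intv1{j'}$, with
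$j,j'\ge i_1$. Their traces on the cycle are therefore those of $R_k$ and $R_{k'}$,
which are nested because both contain $i_1$. But these traces are $\{i_1,i_2\}$ and
$\{i_\ell,i_1\}$, a contradiction.
\end{proof}

Matrices without cycles are called totally balanced, and greedy algorithms solve
their packing problems \citep{HKS}. Algorithm~\ref{algo} is in that tradition. The
two examples below show that part (ii) of Theorem~\ref{thm_algo} goes beyond total
unimodularity, and that part (i) goes beyond balancedness.

\begin{Example}\label{ex_notTU}
Take the forest $\{1,4\}\subset\{1,3,4\}\subset\{1,2,3,4\}$. Its top-$k$ sets
include $\{1,4\}$, $\{1,3\}$, $\{1,2\}$ and $\{1,2,3,4\}$. Their incidence matrix
has determinant $\pm2$.
\end{Example}

\begin{Example}
Let $p=(0.06,0.11,0.12)$. Apply closed testing with Fisher's test at level $0.05$ on
$\{1,2,3\}$, and at level $0.1$ on $\{2,3\}$. The first procedure rejects exactly
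$\{1,2\}$, $\{1,3\}$ and $\{1,2,3\}$, and the second rejects exactly $\{2,3\}$. Each
singleton and each pair thus gets the bound $1$. On $S=\{1,2,3\}$, interpolation by
$\opG$ stops at $2$, whereas \eqref{eq_formula} gives $1$.
\end{Example}

\subsection{Size of the improvement}

We now compare the numbers of certified true discoveries,
\[
\dS(S)=|S|-\VS(S),\qquad\tilde d(S)=|S|-\tilde V(S),\qquad d_k(T)=|T|-\Vh_k(T).
\]
In \eqref{eq_tilde}, removing from $Q$ a region contained in another region of $Q$
cannot increase the sum. Hence
\begin{equation}\label{eq_dtilde}
\tilde d(S)=\max\Big\{\sum_{k\in Q}d_k(S\cap R_k):\
(R_k)_{k\in Q}\text{ pairwise disjoint}\Big\}.
\end{equation}
So $\tilde V$ never adds up the discoveries made by two nested regions. It can even
fail to be coherent. Take $R_1=\{1,2\}$ with the single constraint $(\{1\},0)$, and
$R_2=\{2\}$ with the constraint $(\{2\},0)$. Then
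$\tilde V(\{1\})=\tilde V(\{2\})=0$ but $\tilde V(\{1,2\})=1$.

To measure this loss, we use the local DKW bounds of \citet[Section~4.2]{PBD}. Let
$K=|\cK|$ and $\lambda=\sqrt{\frac12\log(K/\alpha)}$. Their estimator of $V(R_k)$,
truncated at $|R_k|$, can be written as
\begin{equation}\label{eq_zeta}
\zeta_k=\max\big\{n\le|R_k|:\ \forall t\in[0,1),\
n(1-t)-\lambda\sqrt n\le|\{j\in R_k:p_j>t\}|\big\}.
\end{equation}
The local bound $\Vh_k$ is the JER bound of the family
\begin{equation}\label{eq_dkw}
\Big(\{j\in R_k:p_j\le p_i\},\
\big\lfloor\zeta_kp_i+\lambda\sqrt{\zeta_k}\big\rfloor\Big)_{i\in R_k}.
\end{equation}

\begin{Theorem}\label{thm_gain}
\begin{enumerate}
\item[(i)] For strongly coherent local bounds on a forest of depth $H$, we have
$\tilde d\le\dS\le H\tilde d$.
\item[(ii)] Fix $H\ge2$ and $\alpha\in(0,1)$. There is a sequence of one-sided
testing problems with independent Gaussian observations of variance $1$, and of
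regular trees of depth $H$, such that the local bounds \eqref{eq_dkw} give, in
probability,
\[
\frac{\dS(\cH_1)}{|\cH_1|}\longrightarrow1\qquad\text{and}\qquad
\frac{\tilde d(\cH_1)}{|\cH_1|}\longrightarrow\frac1H .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}[Proof of (i)]
The first inequality is $\VS\le\tilde V$. By strong coherence, each $S\cap R_k$ has
a subset $D_k$ of size $d_k(S\cap R_k)$ such that
$(S\cap R_k)\setminus D_k\in\cA_k$. The set $S\setminus\bigcup_kD_k$ is feasible in
\eqref{eq_sc}, so $\dS(S)\le\sum_kd_k(S\cap R_k)$. Regions of equal depth are
disjoint. By \eqref{eq_dtilde}, each of the $H$ depths contributes at most
$\tilde d(S)$ to this sum.
\end{proof}

Part (ii) is proved in Appendix~\ref{app_gain}. In that model, the bound on the
false discovery proportion of $\cH_1$ tends to $0$ with $\VS$, and to $1-1/H$ with
$\tilde V$.

\subsection{A step-down refinement}

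Adaptive local bounds such as \eqref{eq_dkw} plug in an estimate of $V(R_k)$
computed within $R_k$. Since $\VS$ is computable, these estimates can be updated
with information from the whole forest. We follow the step-down principle used by
\citet{BNR}.

Let $f_k(n,t)\ge0$ be nondecreasing in $n$. For a vector $z=(z_k)_{k\in\cK}$, let
$W_z$ be the bound $\VS$ built from the top-$k$ families
$(\{j\in R_k:p_j\le p_i\},\lfloor f_k(z_k,p_i)\rfloor)_{i\in R_k}$.

\begin{Proposition}\label{prop_stepdown}
Let $z^0_k\in\intv0{|R_k|}$ be data-dependent. Assume that, with probability at
least $1-\alpha$, we have for all $k$ and $t$
\[
V(R_k)\le z_k^0\qquad\text{and}\qquad V(\{j\in R_k:p_j\le t\})\le f_k(V(R_k),t).
\]
Set $z_k^{s+1}=\min(z_k^s,W_{z^s}(R_k))$. This sequence reaches its limit $z^\infty$
in at most $Hm$ steps, each of cost $O(H^2m)$. The bound $W_{z^\infty}$ is a strongly
coherent $\alpha$-confidence envelope, and $W_{z^\infty}\le W_{z^0}$.
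\end{Proposition}
\begin{proof}
Work on the stated event. If $V(R_k)\le z_k^s$ for all $k$, then $\cH_0$ satisfies
the constraints that define $W_{z^s}$. Hence $V\le W_{z^s}$ and
$V(R_k)\le z_k^{s+1}$. Validity follows by induction. The integer
$\sum_kz^s_k\le Hm$ decreases strictly until the sequence stops, and $W_z$ is
nondecreasing in $z$. By Theorem~\ref{thm_algo}(ii), one step costs
$O(H\sum_k|R_k|)=O(H^2m)$.
\end{proof}

With $f_k(n,t)=nt+\lambda\sqrt n$ and $z_k^0=\zeta_k$, the starting point $W_{z^0}$
is already the optimal JER envelope for \eqref{eq_dkw}. The next example shows that
the iteration can strictly improve such a starting point.

\begin{Example}
Take $R_1=\{1,2,3\}$, $R_2=\{2\}$, $a=\alpha/2$ and the Simes thresholds
$f_k(n,t)=\max(\lceil nt/a\rceil-1,0)$. For $p=(a/2,a,1)$, closed testing within
each region gives $z^0=(3,0)$, and $W_{z^0}(\{1\})=1$. One step gives $z^1=(2,0)$
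and $W_{z^1}(\{1\})=0$.
\end{Example}

\subsection{Neither assumption can be dropped}\label{sec_hard}

Definition \eqref{eq_sc} makes sense for arbitrary regions. Intervals of a line are
balanced, so one could hope to extend Theorem~\ref{thm_algo} to sliding windows. The
following result rules this out unless $\mathrm P=\mathrm{NP}$.

\begin{Theorem}\label{thm_hard}
Computing $\VS(\Nm)$ is NP-hard in each of the following cases.
\begin{enumerate}
\item[(i)] The hypotheses are placed on a line, the regions are the whole line and
some pairs of neighbours, and all local bounds are top-$k$ bounds.
\item[(ii)] The regions form a tree of depth $2$, and all local bounds are strongly
coherent and computable in linear time.
\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app_hard}.

\section{Conclusion}

Balancedness is the exact condition on the regions under which ordinary
interpolation always yields closed testing. For unrestricted bounds, the exact
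number of values that must be combined is $m$. For shifted local bounds on a forest,
the strongly coherent envelope is obtained in one pass from the leaves to the roots.
It dominates $\tilde V$ under the same assumptions on the data, by a factor that can
approach the depth of the forest.

Two limits should be kept in mind. First, $\VS$ is optimal given the local bounds,
which does not make it admissible: the local bounds may themselves be improvable, as
Proposition~\ref{prop_stepdown} illustrates. Second, Theorem~\ref{thm_gain}(ii)
describes an extreme configuration of the signal, and we have not measured the gain
on real data.

\appendix
\section{Deferred proofs}

\subsection{Proof of Theorem~\ref{thm_algo}(iii)}\label{app_path}

For each region, store $L_k$ and $G_k$ in balanced search trees. Store the slacks
$c_k(i)-|G_k\cap\intv1i|$, $i\in R_k$, in a segment tree that supports addition on
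an interval and returns the minimum. Inserting or deleting one element of $G_k$ adds
$\mp1$ to an interval of slacks, at cost $O(\log m)$. By Lemma~\ref{lem_local}(ii),
the stored set belongs to $\cA_k$ if and only if the minimum slack is nonnegative.
The initialization for $S=\varnothing$ costs $O(Hm)$.

Now add one hypothesis to $S$. Only the regions that contain it are affected, and we
treat them from the smallest to the largest. Since $|G_k|=\max_{A\in\cF_k}|A|$ and
the constraints are closed under taking subsets, each $|G_k|$ increases by $0$ or
$1$. In particular no $|L_k|$ decreases.

Suppose that $L_k$ gains $a$ elements, so that it loses at most $a$. Let $G$ be the
old $G_k$, and let $G'$ be the final segment of size $|G|$ of the new $L_k$. If
$G'\setminus G$ contains an element of the old $L_k$, this element is smaller than
all those of $G$. Then $G'$ contains every element of $G$ that is still in $L_k$,
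and $|G\setminus G'|\le a$. Otherwise $G'\setminus G$ consists of gained elements.
In both cases,
\[
|G'\setminus G|=|G\setminus G'|\le a .
\]
We find $G'$ by performing the insertions in $L_k$ and then the deletions. Each of
them changes the final segment of size $|G|$ by at most one exchange. The new $G_k$
is either $G'$, or $G'$ together with the next element of $L_k$, and one test of the
slacks decides which. So the region is updated in $O((a+1)\log m)$ operations, and
$G_k$ gains at most $a+1$ elements. Only the net change of $G_k$ is passed to the
parent.

In the smallest region $a=1$, so $a\le H$ throughout. Adding one hypothesis
therefore costs $O(H^2\log m)$, and the path has $m$ steps. \qed

\subsection{Proof of Theorem~\ref{thm_gain}(ii)}\label{app_gain}

We superpose $H$ signals of equal size, each of which is detected at one depth only.

\paragraph{The model.}
Let $N\to\infty$ be an integer, and put $\sigma_h=N^{2(2H-h)}$ for $h\in\intv1H$.
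Regions of depth $h$ have size $\sigma_h^2$. The root is $\Nm$, and each region of
depth $h<H$ is split into $N^4$ children. Then $K\to\infty$, $\lambda\to\infty$ and
$\lambda=O(\sqrt{\log N})$.

Declare the root \emph{active}. Each active region of depth $h<H$ has exactly $N^2$
active children, and an inactive region has none. In each active region of depth
$h$, place $N\sigma_h$ false nulls \emph{of type $h$}, spread evenly over its
$N^{4(H-h)}$ leaves, that is, $N^{2h+1}$ per leaf. A leaf has size $N^{4H}$ and
receives at most $HN^{2H+1}$ false nulls. For large $N$, the types can thus be taken
disjoint, and true nulls fill at least three quarters of every region. Each type has
$M=N\sigma_1$ members, so $|\cH_1|=HM$. A region of depth $g$ contains:
\begin{itemize}
\item[(C1)] for each $h<g$, at most $N\sigma_hN^{-4(g-h)}\le\sigma_g/N$ false nulls
of type $h$;
\item[(C2)] for each $h\ge g$, exactly $N^{2(h-g)}N\sigma_h=N\sigma_g$ false nulls
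of type $h$ if it is active, and none otherwise.
\end{itemize}

The observations $X_i$ are independent and Gaussian with variance $1$. Their mean is
$0$ for true nulls and $\sqrt{2\log\sigma_h}$ for type $h$. We set
$p_i=1-\Phi(X_i)$, where $\Phi$ is the standard normal distribution function. Call a
false null of type $h$ \emph{typical} if $N^{-1/2}\le\sigma_hp_i\le N^{1/2}$, and
let $B$ be the set of the other false nulls. Since $-\log(1-\Phi(x))\sim x^2/2$ as
$x\to\infty$, we have $\log(\sigma_hp_i)/\log N\to0$ in probability for type $h$.
Hence $\mathbb E|B|=o(M)$, and $|B|/M\to0$ in probability.

\paragraph{Upper bound on $\VS(\cH_1)$.}
Let $A\subseteq\cH_1$ be feasible in \eqref{eq_sc}, and let $R_k$ be active of depth
$h$. Consider the typical elements of type $h$ in $A\cap R_k$, and apply
\eqref{eq_dkw} at the largest of their $p$-values. As $\zeta_k\le\sigma_h^2$, their
number is at most $(N^{1/2}+\lambda)\sigma_h$, out of the $N\sigma_h$ false nulls of
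type $h$ in $R_k$. Summing over the active regions gives
\[
\VS(\cH_1)\le|B|+HM\,\frac{N^{1/2}+\lambda}{N}.
\]
This proves the first limit.

\paragraph{The estimators $\zeta_k$ are large.}
For $n$ independent uniform variables $U_j$, the inequality of \citet{Mas} states
that
\[
\mathbb P\big(\exists t\in[0,1]:\ |\{j:U_j\le t\}|>nt+x\sqrt n\big)\le e^{-2x^2}
\qquad\text{for }x\ge\sqrt{(\log2)/2}.
\]
Apply it with $x=\sqrt2\lambda$ to the $n_k\ge3|R_k|/4$ true nulls of each region.
With probability at least $1-Ke^{-4\lambda^2}=1-\alpha^2/K$, we get for all $k$ and
$t$
\[
|\{j\in R_k:p_j>t\}|\ge n_k(1-t)-\lambda\sqrt{2n_k}.
\]
Call this event $E$. On $E$, the integer $n=\lfloor n_k/2\rfloor$ satisfies
\[
n(1-t)-\lambda\sqrt n\le\frac n{n_k}\Big(n_k(1-t)-\lambda\sqrt{2n_k}\Big)
\le|\{j\in R_k:p_j>t\}| .
\]
By \eqref{eq_zeta}, for large $N$ we have
$\zeta_k\ge\lfloor n_k/2\rfloor\ge|R_k|/4$ for all $k$ on $E$.

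\paragraph{Upper bound on $\tilde d(\cH_1)$.}
Work on $E$, with $N$ large. Let $R_k$ have depth $g$, and let $A$ be the set of its
typical false nulls whose type is not $g$. Put $\tau=N^{3/2}/\sigma_g$. The elements
of $A$ of type $h>g$ have $p$-values at least $N^{-1/2}/\sigma_h\ge\tau$. For
$t<\tau$, (C1) therefore gives
\[
|\{j\in A:p_j\le t\}|\le H\sigma_g/N\le\lambda\sigma_g/2\le\lambda\sqrt{\zeta_k}.
\]
For $t\ge\tau$, (C1) and (C2) give
\[
|\{j\in A:p_j\le t\}|\le HN\sigma_g\le N^{3/2}\sigma_g/4\le\zeta_kt .
\]
So $A$ satisfies all the constraints \eqref{eq_dkw}, and
$\Vh_k(\cH_1\cap R_k)\ge|A|$. By (C2), $R_k$ contains as many false nulls of type
$g$ as of type $H$. It follows that
\[
d_k(\cH_1\cap R_k)\le|B\cap R_k|+|\{i\in R_k:\ i\text{ has type }H\}| .
\]
Summing over disjoint regions in \eqref{eq_dtilde} gives $\tilde d(\cH_1)\le|B|+M$
on $E$. By part (i), $\tilde d(\cH_1)\ge\dS(\cH_1)/H$. Together with the first
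limit, these two inequalities prove the second. \qed

\subsection{Proof of Theorem~\ref{thm_hard}}\label{app_hard}

Consider a graph with vertex set $\intv1n$ and edges $e_1,\dots,e_q$, where
$n,q\ge2$, and let $\kappa\in\intv1n$. Deciding whether the graph has an independent
set of size $\kappa$ is NP-complete \citep{Kar}.

Place $m=n(2q-1)$ hypotheses on a line, in $n$ consecutive blocks of length $2q-1$,
one for each vertex. In the block of $u$, the $q-1$ even positions have $p$-value
$1$. The $j$-th odd position has $p$-value $(2j-1)/(2q+1)$ if $u\in e_j$, and
$2j/(2q+1)$ otherwise. We impose two kinds of constraints on a set $A$.
\begin{itemize}
\item \emph{Pair constraints}: $A$ contains at most one of any two neighbours in the
same block.
\item \emph{Global constraints}: for each $j\in\intv1q$,
\[
\Big|\Big\{i\in A:p_i\le\tfrac{2j-1}{2q+1}\Big\}\Big|\le\kappa(j-1)+1 .
\]
\end{itemize}
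The global constraints define a top-$k$ bound on the whole line. If each pair of
neighbours in a block is a region with bound $1$, we are in case (i). If instead
each block is a region, with the JER bound of its pair constraints, we are in case
(ii). Indeed, that bound at a set $T$ is the sum of $\lceil s/2\rceil$ over the
lengths $s$ of the maximal runs of consecutive positions in $T$. The bound $\VS$ is
the same in both cases.

For a set $U$ of $\kappa$ vertices, let $O_U$ be the set of odd positions in their
blocks. It has exactly $\kappa(j-1)+|U\cap e_j|$ elements with $p$-value at most
$(2j-1)/(2q+1)$. So $O_U$ satisfies the global constraints if and only if $U$ is
independent.

If such a $U$ is independent, add to $O_U$ the even positions of all the other
blocks. The resulting set is feasible and has size $n(q-1)+\kappa$.

Conversely, let $A$ be feasible with $|A|\ge n(q-1)+\kappa$. By the pair
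constraints, $A$ has at most $q$ elements in each block, with equality only if these
are the odd positions. Hence $A$ contains $O_U$ for some $U$ of size $\kappa$. This
subset satisfies the global constraints, so $U$ is independent.

Therefore $\VS(\Nm)\ge n(q-1)+\kappa$ if and only if the graph has an independent set
of size $\kappa$. The construction has polynomial size. \qed

\end{document}
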